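\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bchi}{\bm{\mathcal{X}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\nbc}{\operatorname{nbc}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\FG}{\mathcal{F}_{\mathcal{G}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{Counting Decision Functions Under Arbitrary Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, within a factor exponential in the rank, the number of decision
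functions that any linear space of discrimination functions induces on any
finite set. Equivalently, we estimate the number of regions of every real
central hyperplane arrangement. In rank $d$ this number lies between
$2\prod_i(\lambda_i/30)$ and $2\prod_i(e\lambda_i)$, where
$\lambda_1,\ldots,\lambda_{d-1}$ are densities computable in polynomial time.
No general position, symmetry or randomness is assumed. The same densities give
an approximate factorization of the Poincar\'e polynomial of every complex
arrangement. As an application we reverse the Sauer--Shelah--Pajor inequality
for Markov network classifiers: for every graph and every sample, the number of
decision functions is within a factor $164^d$ of the number of shattered subsets.
\end{abstract}

\section{Introduction}

The expressive power of a family of classifiers can be measured by the number of
decision functions it represents. \citet{varando18} showed that conditional
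independences in a generative classifier are linear constraints on its
discrimination function. As in \citet{varando15}, they deduced the bound
\begin{equation}\label{eq:cover}
2\sum_{k=0}^{d-1}\binom{N-1}{k}
\end{equation}
of \citet{cover65} for the number of decision functions, where $N$ is the number
of inputs and $d$ is the dimension left by the constraints. The bound is exact
for points in general position. Categorical data are far from general position,
and on a given sample the bound can be wrong even in the leading term of its
logarithm. We ask what the true count is, for any linear constraints and any set
of inputs.

Sharp answers are known for highly structured sets. On the whole Boolean cube,
linear threshold functions were counted by \citet{zuev89}, \citet{kks95} and
\citet{xie26}, and polynomial threshold functions by \citet{baldi19} and
\citet{anthony26}. \citet{kahale96} estimated the regions of graphic
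arrangements. For arbitrary point sets the closest results are the theorem of
\citet{beck83} and its extensions by \citet{do20} and \citet{lund18}. They
estimate the number of spanned flats up to unspecified constants that depend on
the dimension, so they do not apply when the number of parameters grows with the
number of points. For the bases of a matroid, \citet{anari21} obtained an
estimate within a factor $2^{O(d)}$, but the number of regions can be as small
as about the square root of the number of bases.

In this article we give a product formula that is correct within a factor
$2^{O(d)}$ for every finite set of vectors. It shows that the bound in
Equation~\eqref{eq:cover} is governed by the arithmetic mean of certain
densities, and the true count by their geometric mean.
Section~\ref{sec:config} fixes the notation. The densities are defined in
Section~\ref{sec:exponents}. Sections~\ref{sec:collapse}
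and~\ref{sec:contract} study two operations that lower the rank. In
Section~\ref{sec:main} we show that one of them can always be performed at a
constant cost, which proves the main result, Theorem~\ref{theo:main}.
Section~\ref{sec:betti} extends the estimate to all Betti numbers of complex
arrangements. In Section~\ref{sec:markov} we return to Markov classifiers and
express their number of decision functions on any sample through the
Vapnik--Chervonenkis (VC) dimensions of its subsamples.
Section~\ref{sec:conclusions} lists some open questions.

\section{Decision Functions and Configurations}
\label{sec:config}

Let $\bchi=\mathcal{X}_1\times\cdots\times\mathcal{X}_n$ be the sample space of
$n$ categorical predictors and $\mathcal{F}$ the space of real functions on
$\bchi$. The discrimination function of a strictly positive distribution $p$ on
$\bchi\times\{-1,+1\}$ is $f(\bx)=\ln p(\bx,+1)-\ln p(\bx,-1)$, and its decision
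function is $\sign(f)$. Given an undirected graph $\mathcal{G}$ over the
predictors, $p$ is a $\mathcal{G}$-Markov classifier if non-adjacent predictors
are independent given the class and the other predictors. By Theorem~1 of
\citet{varando18}, the discrimination functions of these classifiers form the
linear space $\FG$ of all sums $\sum_A g_A(\bx_A)$ over the cliques $A$ of
$\mathcal{G}$. We allow any linear space.

\begin{definition}
For a linear subspace $\cL\subseteq\mathcal{F}$ and a nonempty set
$S\subseteq\bchi$, the set of decision functions of $\cL$ on $S$ is
$$\sign_S(\cL)=\{\sign(f)|_S \text{ s.t. } f\in\cL \text{ has no zero in } S\}.$$
\end{definition}

A basis $f_1,\ldots,f_k$ of $\cL$ assigns to each $\bx\in S$ the evaluation
vector $(f_1(\bx),\ldots,f_k(\bx))$. We assume that these vectors are nonzero,
since otherwise $\sign_S(\cL)$ is empty. Keeping one vector from each class of
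proportional vectors does not change the count. We call the resulting set the
configuration of $(\cL,S)$. Its members are the normals of a central hyperplane
arrangement with $|\sign_S(\cL)|$ regions, and every real central arrangement
arises in this way.

\begin{definition}
A configuration is a finite nonempty set $E$ of nonzero, pairwise
non-proportional vectors, called points, in a complex vector space. For nonempty
$A\subseteq E$, with span $\langle A\rangle$ and rank
$\rk(A)=\dim\langle A\rangle$, let
$$\nu(A)=|A|-1,\qquad \delta(A)=\rk(A)-1 .$$
If $|A|\geq2$, the density of $A$ is $\nu(A)/\delta(A)$.
\end{definition}

Throughout, $N=|E|$, $d=\rk(E)$ and $m=d-1$. A flat is a nonempty set $F$ with
$F=E\cap\langle F\rangle$. We call it a line if $\delta(F)=1$, and proper if
$1\leq\delta(F)<m$. The flat spanned by $A$ is at least as dense as $A$. For
$m\ge1$ and $x\in E$, the contraction $E/x$ is obtained by projecting
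$E\setminus\{x\}$ modulo $\langle x\rangle$ and keeping one vector from each
class of proportional vectors. Its points correspond to the lines through $x$.

\begin{definition}
Fix a linear order on $E$. A set $I\subseteq E$ is an nbc (no broken circuit)
set if no $x\in E$ lies in the span of $\{y\in I: y>x\}$. Let $\nbc(E)$ be the
number of nbc sets and $\mu(E)$ the number of those of size $d$, the nbc bases.
\end{definition}

Every nbc set is linearly independent. Adding or removing the first point of $E$
preserves the nbc property. Thus every nbc basis contains the first point, and
$\nbc(E)\geq2\mu(E)$. We use the following classical facts
\citep{zaslavsky75,bjorner92}. The number of nbc sets of each size does not
depend on the order. For $m\geq1$,
\begin{equation}\label{eq:delcon}
\mu(E)=\begin{cases}
\mu(E\setminus\{x\})+\mu(E/x)&\text{if }\rk(E\setminus\{x\})=d,\\
\mu(E/x)&\text{otherwise.}\end{cases}
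\end{equation}
Finally, if $E$ is the configuration of $(\cL,S)$, then
\begin{equation}\label{eq:zaslavsky}
|\sign_S(\cL)|=\nbc(E).
\end{equation}

\section{Decision Functions Under Linear Constraints}

In this section $E$ is an arbitrary configuration with $m\geq1$.

\subsection{Density Exponents}\label{sec:exponents}

For $t\geq0$ let
\begin{equation}\label{eq:h}
h_E(t)=\max_{\cP}\sum_{A\in\cP}\bigl(\nu(A)-t\,\delta(A)\bigr),
\end{equation}
where $\cP$ ranges over the partitions of $E$ into nonempty blocks. A partition
that attains the maximum is called optimal at $t$. The optimal partitions are
those of the principal lattice of partitions of \citet{narayanan91}, applied to
the rank function. We prove the properties of this construction that we need.
Covering many points by flats of small total dimension is also the idea behind
the essential dimension of \citet{lund18}.

We call $E$ \emph{balanced} if no proper flat is denser than $E$.

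\begin{lemma}\label{lem:exponents}
There are unique numbers $\lambda_1\geq\cdots\geq\lambda_m\geq1$ such that
$h_E(t)=\sum_i(\lambda_i-t)_+$ for all $t\geq0$. Moreover,
\begin{itemize}
\item[(i)] $\sum_i\lambda_i=N-1$, and $\lambda_1$ is the largest density of a
subset of $E$,
\item[(ii)] if $E$ is balanced, then $\lambda_i=(N-1)/m$ for every $i$,
\item[(iii)] $\sum_i\ln\lambda_i=\nu(E)-\delta(E)-\int_1^\infty h_E(t)\,t^{-2}\,dt$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $h_E$ is convex and piecewise linear with integer slopes. The
partition into singletons has value $0$, so $h_E\geq0$, and $h_E(t)=0$ exactly
when no subset has density greater than $t$. A partition with $q$ blocks has
$\sum_A\delta(A)\geq d-q$. For $t\leq1$ its value is therefore at most
$$N-q-t(d-q)=N-1-tm-(1-t)(q-1).$$
Hence $\{E\}$ is optimal and $h_E(t)=N-1-tm$ on $[0,1]$. The $\lambda_i$ are the
breakpoints of $h_E$, each repeated as many times as the jump in slope. This
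proves the first claim and \textit{(i)}, and \textit{(ii)} follows from
\textit{(i)}. For \textit{(iii)} use
$\int_1^\infty(\lambda-t)_+t^{-2}dt=\lambda-1-\ln\lambda$.
\end{proof}

\begin{definition}
The numbers $\lambda_1,\ldots,\lambda_m$ are the density exponents of $E$. Their
product is denoted by $\Pi(E)$.
\end{definition}

\begin{example}\label{ex:exponents}
Taking $t=\lambda_k$ in Equation~\eqref{eq:h} shows that a partition with
$\sum_A\delta(A)=k$ has $\sum_A\nu(A)\leq\lambda_1+\cdots+\lambda_k$. Together
with Lemma~\ref{lem:exponents} this gives the exponents in the following cases.
\begin{itemize}
\item[(a)] Points in general position form a balanced configuration.
\item[(b)] Take $k$ lines with $q\ge2$ points each and total rank $2k$. The
exponents are $q-1$, repeated $k$ times, and $1$, repeated $k-1$ times.
\item[(c)] Take naive Bayes with two predictors on the set
$S=\{1,\ldots,q\}^2\cup\{(i,i):q<i\leq2q\}$, with $q\ge2$. The square is a
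densest subset. The exponents are $(q+1)/2$, repeated $2q-2$ times, and $1$,
repeated $q$ times.
\end{itemize}
\end{example}

Let $T=(1,\infty)\setminus\{\lambda_1,\ldots,\lambda_m\}$. For $t\in T$ choose a
partition $\cP_t$ that is optimal at $t$, and let $k(t)=|\{i:\lambda_i>t\}|$.

\begin{lemma}\label{lem:chain}
Let $t,t'\in T$ with $t<t'$. Then
\begin{itemize}
\item[(i)] $\sum_{A\in\cP_t}\delta(A)=k(t)$ and
$\sum_{A\in\cP_t}\nu(A)=\sum_{\lambda_i>t}\lambda_i$,
\item[(ii)] if $U$ is the union of distinct blocks $A_1,\ldots,A_q$ of $\cP_t$,
then $\delta(U)-\sum_j\delta(A_j)\geq(q-1)/t$,
\item[(iii)] $\cP_{t'}$ refines $\cP_t$.
\end{itemize}
\end{lemma}
\begin{proof}
The affine function defined by $\cP_t$ supports $h_E$ at a point where $h_E$ is
differentiable, which gives \textit{(i)}. Item \textit{(ii)} says that merging
the blocks does not increase the value of $\cP_t$.

For \textit{(iii)}, suppose that a block $B$ of $\cP_{t'}$ meets exactly the
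blocks $A_1,\ldots,A_q$ of $\cP_t$, with $q\geq2$ and union $U$. Submodularity
of the rank gives
$$\delta(U)\leq\delta(B)+\sum_j\bigl(\delta(A_j)-\delta(A_j\cap B)\bigr).$$
By \textit{(ii)}, $\sum_j\delta(A_j\cap B)-\delta(B)\geq(q-1)/t>(q-1)/t'$. Thus
splitting $B$ into the sets $A_j\cap B$ increases the value of $\cP_{t'}$ at
$t'$, a contradiction.
\end{proof}

Fix a linear order on $E$ and let $Y_t$ be the set of points that are not first
in their block of $\cP_t$.

\begin{lemma}\label{lem:weights}
There are weights $\tau_x\geq1$, $x\in E$, with weight $1$ on the first point,
such that $\sum_{x\in E}1/\tau_x=d$ and
$$\sum_{x\in I}\ln\tau_x=\int_1^\infty|I\cap Y_t|\,\frac{dt}{t}
\qquad\text{for every }I\subseteq E.$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:chain} the sets $Y_t$ decrease with $t$ and
$|Y_t|=\sum_{\lambda_i>t}\lambda_i$. So $Y_t=\{x:\tau_x>t\}$ for suitable
$\tau_x\in\{1,\lambda_1,\ldots,\lambda_m\}$, which gives the integral formula.
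The first point lies in no $Y_t$. If a value $\lambda>1$ occurs $c$ times among
the exponents, then it occurs $c\lambda$ times among the weights. Since
$\sum_i\lambda_i=N-1$, the value $1$ occurs once more among the weights than
among the exponents. Hence $\sum_x1/\tau_x=m+1$.
\end{proof}

\subsection{Collapsing a Flat}\label{sec:collapse}

The first operation replaces a proper flat $F$ by one point and keeps all other
points distinct. It is the complete principal truncation of matroid theory,
which \citet{brylawski75} used to factor the characteristic polynomial along a
modular flat. Here $F$ need not be modular.

Choose a hyperplane $W$ of $\langle F\rangle$ that contains none of the finitely
many nonzero spaces $\langle A\rangle\cap\langle F\rangle$, $A\subseteq E$. Let
$\pi$ be the projection modulo $W$, let $z$ span $\pi\langle F\rangle$, and put
$$E_F=\{z\}\cup\pi(E\setminus F).$$

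\begin{lemma}\label{lem:collapse}
Let $F$ be a proper flat of $E$. Then
\begin{itemize}
\item[(i)] $E_F$ is a configuration with $\nu(E_F)=\nu(E)-\nu(F)$ and
$\delta(E_F)=\delta(E)-\delta(F)$,
\item[(ii)] $\mu(E)\geq\mu(F)\,\mu(E_F)$,
\item[(iii)] $h_{E_F}(t)+\nu(F)-t\,\delta(F)\leq h_E(t)$ for all $t\geq0$.
\end{itemize}
\end{lemma}
\begin{proof}
For $A\subseteq E\setminus F$ let $u=\dim(\langle A\rangle\cap\langle F\rangle)$.
If $u=0$, then $\rk\pi(A)=\rk(A)$ and $z\notin\langle\pi(A)\rangle$. If
$u\geq1$, then the choice of $W$ gives $\rk\pi(A)=\rk(A)-u+1$ and
$z\in\langle\pi(A)\rangle$. Since $F$ is a flat, $u=0$ when $|A|=1$ and $u\leq1$
when $|A|=2$. Together with $\dim W=\delta(F)$ this proves \textit{(i)}.

For \textit{(ii)}, order $E$ with the points of $F$ first, and order $E_F$
accordingly with $z$ first. Let $B$ be an nbc basis of $F$ and $\{z\}\cup\pi(I)$
an nbc basis of $E_F$. Then $I$ is independent modulo $\langle F\rangle$ and
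$B\cup I$ is a basis of $E$. Suppose that $x\in E$ is spanned by the later
points of $B\cup I$. If $x\in F$, the points of $I$ have coefficient zero, which
contradicts the choice of $B$. If $x\notin F$, only points of $I$ occur, and
applying $\pi$ contradicts the choice of $I$. So $B\cup I$ is an nbc basis, and
it determines $B$ and $I$.

For \textit{(iii)}, take a partition of $E_F$ that is optimal at $t$, and let
$\{z\}\cup\pi(A_0)$ be the block of $z$. No other block spans $z$, because
merging it with the block of $z$ would increase $\sum\nu$ without increasing
$\sum\delta$. The other blocks therefore keep their values of $\nu$ and $\delta$
when lifted to $E\setminus F$. Replacing the block of $z$ by $F\cup A_0$ adds
$\nu(F)$ to its $\nu$ and $\delta(F)$ to its $\delta$. We obtain a partition of
$E$ whose value is the left side of \textit{(iii)}.
\end{proof}

\subsection{Contracting a Point}\label{sec:contract}

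The second operation is contraction, summed over all points. The next lemma is
an analogue for $\mu$ of the fact that a region has on average at most $2d$
facets \citep{fukuda91}.

\begin{lemma}\label{lem:sum}
$d\,\mu(E)\geq\sum_{x\in E}\mu(E/x)$.
\end{lemma}
\begin{proof}
An nbc basis of $E$ that avoids $x$ is an nbc basis of $E\setminus\{x\}$, and
there is none if $\rk(E\setminus\{x\})<d$. By Equation~\eqref{eq:delcon}, at
least $\mu(E/x)$ nbc bases of $E$ contain $x$. Now sum over $x$.
\end{proof}

Contraction identifies points that are collinear with $x$. The following
inequality of \citet{deborbon24} limits the loss. For completeness we include a
proof, which follows the tight frame argument of \citet{deborbon26}. The scaling
step goes back to \citet{barthe98} and \citet{forster02}, and related
quantitative Sylvester--Gallai bounds are due to \citet{dvir14}.

\begin{lemma}[de Borbon and Panov]\label{lem:frame}
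If $|A|\leq(N/d)\rk(A)$ for every $A\subseteq E$, then
$$\frac1N\sum_{x\in E}\nu(E/x)\geq N\Bigl(1-\frac2d\Bigr).$$
\end{lemma}
\begin{proof}
Assume that $E$ spans $\mathbb{C}^d$ and put $a=d/N$. For $s\in\mathbb{R}^E$ let
$V_s$ be the $d\times N$ matrix with columns $e^{s_x/2}x$, and let
$$g(s)=\ln\det(V_sV_s^*)-a\sum_xs_x .$$
List the points by decreasing $s_x$ and choose a basis $B$ greedily. By the
hypothesis, $B$ contains at least $aj$ of the first $j$ points, with equality
for $j=N$. Summation by parts gives $\sum_{x\in B}s_x\geq a\sum_xs_x$. By the
Cauchy--Binet formula $g(s)\geq\ln|\det B|^2$, so $g$ is bounded below. A smooth
function that is bounded below has a sequence of points along which its gradient
tends to zero.

We have $\partial g/\partial s_x=(P_s)_{xx}-a$, where
$P_s=V_s^*(V_sV_s^*)^{-1}V_s$ is an orthogonal projection of rank $d$. The
principal submatrix of $P_s$ on any line has rank at most $2$. By compactness
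there is an orthogonal projection $P$ of rank $d$ with the same property and
with all diagonal entries equal to $a$.

On a line $L$ the submatrix of $P$ has trace $a|L|$ and rank at most $2$, so
$\sum_{x,y\in L}|P_{xy}|^2\geq a^2|L|^2/2$. Two distinct points lie on exactly
one line, and thus
$$d-Na^2=\sum_{x\neq y}|P_{xy}|^2\geq\frac{a^2}{2}\sum_L|L|(|L|-2).$$
That is, $\sum_L|L|(|L|-2)\leq2N^2/d-2N$. Since $\sum_L|L|(|L|-1)=N(N-1)$, we
obtain
$$\sum_x|E/x|=\sum_L|L|\geq N^2-2N^2/d+N. \qedhere$$
\end{proof}

\subsection{The Number of Decision Functions}\label{sec:main}

Lemma~\ref{lem:frame} cannot simply be iterated, because its hypothesis may fail
after a contraction. We show that such a failure, for a contraction that keeps
enough points, is caused by a dense flat. The smallest such flat can be
collapsed at a cost that depends neither on its rank nor on $N$.

\begin{theorem}\label{theo:main}
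Every configuration $E$ of rank $m+1\geq2$ satisfies
$$2\cdot30^{1-m}\,\Pi(E)\leq2\mu(E)\leq\nbc(E)\leq2e^m\,\Pi(E).$$
In particular, if $\lambda_1,\ldots,\lambda_m$ are the density exponents of the
configuration of $(\cL,S)$, then
$$2\prod_{i=1}^m\frac{\lambda_i}{30}\;\leq\;|\sign_S(\cL)|\;\leq\;
2\prod_{i=1}^m(e\lambda_i).$$
\end{theorem}
\begin{proof}
The second statement follows from the first and Equation~\eqref{eq:zaslavsky}.

We begin with the upper bound. Let $I$ be an nbc set and $A$ a block of $\cP_t$.
The set $I\cap Y_t\cap A$ is independent and does not span the first point of
$A$, so it has at most $\delta(A)$ elements. By Lemma~\ref{lem:chain},
$|I\cap Y_t|\leq k(t)$. Since $\int_1^\infty k(t)\,dt/t=\ln\Pi(E)$,
Lemma~\ref{lem:weights} gives $\prod_{x\in I}\tau_x\leq\Pi(E)$. Therefore
$$\nbc(E)\leq\Pi(E)\sum_{I\subseteq E}\prod_{x\in I}\frac1{\tau_x}
=\Pi(E)\prod_{x\in E}\Bigl(1+\frac1{\tau_x}\Bigr)\leq2e^m\,\Pi(E),$$
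where the factor $2$ comes from the first point.

We now prove $\mu(E)\geq30^{1-m}\Pi(E)$ by induction on $m$. For $m=1$ both
sides equal $N-1$. Let $m\geq2$. For a proper flat $F$,
Lemma~\ref{lem:collapse} and the induction hypothesis give
$\mu(E)\geq30^{2-m}\Pi(F)\Pi(E_F)$. So we are done whenever some proper flat
satisfies
\begin{equation}\label{eq:goal}
\Pi(F)\,\Pi(E_F)\geq\Pi(E)/30 .
\end{equation}

\medskip\noindent\textit{Case 1: $E$ is not balanced.}
Let $F$ be a proper flat of the largest density, $\lambda_1$. Then $F$ is
balanced, so $h_F(t)=\nu(F)-t\,\delta(F)$ for $t\leq\lambda_1$. By
Lemma~\ref{lem:collapse}\textit{(iii)}, $h_F+h_{E_F}\leq h_E$ on
$[0,\lambda_1]$. The three functions are nonnegative and nonincreasing, and
$h_E(\lambda_1)=0$, so all of them vanish beyond $\lambda_1$. Now
Lemma~\ref{lem:exponents}\textit{(iii)} and Lemma~\ref{lem:collapse}\textit{(i)}
give $\Pi(F)\Pi(E_F)\geq\Pi(E)$, and Equation~\eqref{eq:goal} holds.

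\medskip
From now on $E$ is balanced with density $R=(N-1)/m$, so that $\Pi(E)=R^m$. Put
$$Q=\frac{m}{m+2}\,R,\qquad\theta_1=\frac12,\qquad
\theta_j=1-\frac1j\quad(j\geq2).$$
The sequence $\theta_j$ is nondecreasing and $\theta_j^{\,j}\geq1/4$. Also
$(Q/R)^j\geq e^{-2}$ for $j\leq m$. Call a proper flat $F$ \emph{heavy} if its
density exceeds $\theta_{\delta(F)}Q$.

\medskip\noindent\textit{Case 2: $E$ is balanced and has a heavy flat.}
Choose a heavy flat $F$ with $j=\delta(F)$ as small as possible. The proper
flats of $F$ are flats of $E$ that are not heavy, so their densities are at most
$\theta_jQ$. Hence $F$ is balanced and
$$\Pi(F)\geq(\theta_jQ)^j\geq R^j/(4e^2).$$
Let $\lambda_1',\ldots,\lambda'_{m-j}$ be the exponents of $E_F$. Since
$h_E(R)=0$ and $\nu(E)=R\,\delta(E)$, Lemma~\ref{lem:collapse} gives
$$\sum_i(\lambda_i'-R)_+\leq R\,\delta(F)-\nu(F)
=\nu(E_F)-R\,\delta(E_F)=\sum_i(\lambda_i'-R).$$
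Thus every $\lambda_i'\geq R$, and $\Pi(E_F)\geq R^{m-j}$. As $4e^2<30$,
Equation~\eqref{eq:goal} holds.

\medskip\noindent\textit{Case 3: $E$ is balanced and has no heavy flat.}
Let $x\in E$ and let $A$ be a proper flat of $E/x$ with $\delta(A)=i$. It is the
image of a proper flat $F$ of $E$ through $x$ with $\delta(F)=i+1$. Since $F$ is
not heavy,
$$\nu(A)\leq\nu(F)\leq(i+1)\,\theta_{i+1}Q=iQ.$$
So every proper flat of $E/x$ has density at most $Q$. Let $R_x=\nu(E/x)/(m-1)$
be the density of $E/x$, and call $x$ \emph{good} if $R_x\geq Q$. If $x$ is
good, then $E/x$ is balanced and $\Pi(E/x)\geq Q^{m-1}$.

We next bound the proportion $\gamma$ of good points. Since $E$ is balanced and
$R\geq1$, every nonempty $A\subseteq E$ satisfies
$$\frac{|A|}{\rk(A)}\leq R-\frac{R-1}{\rk(A)}\leq R-\frac{R-1}{d}=\frac Nd .$$
By Lemma~\ref{lem:frame}, the average of $R_x$ is at least
$N/(m+1)\geq Rm/(m+1)$. On the other hand, $R_x\leq Rm/(m-1)$ for all $x$, and
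$R_x<Rm/(m+2)$ if $x$ is not good. Therefore
$$\frac{\gamma}{m-1}+\frac{1-\gamma}{m+2}\geq\frac1{m+1},
\qquad\text{that is,}\qquad\gamma\geq\frac{m-1}{3(m+1)}.$$
Lemma~\ref{lem:sum}, the induction hypothesis and $N\geq Rm$ now give
$$\mu(E)\geq\frac{\gamma N}{m+1}\,30^{2-m}Q^{m-1}\geq\kappa_m\,30^{2-m}R^m,
\qquad\kappa_m=\frac{(m-1)(m+2)}{3(m+1)^2}\Bigl(\frac m{m+2}\Bigr)^m.$$
We have $\kappa_2=1/27$, $\kappa_3=9/200$ and $\kappa_4=32/675$. For $m\geq5$,
$(m-1)(m+2)/(m+1)^2\geq7/9$, so $\kappa_m\geq7/(27e^2)$. In all cases
$\kappa_m>1/30$, which completes the induction.
\end{proof}

Let $\bar\lambda=(N-1)/m$ be the arithmetic mean of the exponents. The bound in
Equation~\eqref{eq:cover} lies between $2\bar\lambda^m$ and $2(e\bar\lambda)^m$.
It is therefore sharp within a factor $2^{O(d)}$ exactly when the geometric mean
of the exponents is comparable to $\bar\lambda$. In
Example~\ref{ex:exponents}(c) it gives $q^{(3+o(1))q}$, while the true count is
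$q^{(2+o(1))q}$.

\begin{remark}\label{rem:sharp}
Points in general position show that the constant $e$ cannot be lowered. The
braid arrangement in $\mathbb{R}^q$ is balanced with $m=q-2$ and density
$(q+1)/2$, and it has $q!$ regions. So $1/30$ cannot be replaced by a constant
above $2/e$.

The lower bound also depends on the field. The nonzero vectors of
$\mathbb{F}_2^d$ have $\Pi=2^{(1+o(1))d^2}$ but only
$\prod_{i=0}^{d-1}(1+2^i)=2^{(1/2+o(1))d^2}$ nbc sets. The step that fails there
is Lemma~\ref{lem:frame}.
\end{remark}

\begin{corollary}\label{cor:algorithm}
Given the normals of a rational central arrangement of rank $d$, a lower and an
upper bound on its number of regions with ratio at most $82^d$ can be computed
in deterministic polynomial time.
\end{corollary}
\begin{proof}
We have $N-h_E(t)=\min_{\cP}\sum_{A\in\cP}(t\rk(A)-t+1)$. This is a value of the
Dilworth truncation of a submodular function, which can be computed in
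polynomial time from a value oracle \citep[Chapter~48]{schrijver03}. Every
breakpoint of $h_E$ is a fraction with numerator at most $N$ and denominator at
most $m$. Evaluating $h_E$ at these fractions gives the exponents. Apply
Theorem~\ref{theo:main} and $30e<82$.
\end{proof}

\subsection{Application to Complex Arrangements}\label{sec:betti}

Regard the points of $E$ as linear forms on $\mathbb{C}^{m+1}$. Let $b_k$ be the
$k$th Betti number of the complement of their hyperplanes in
$\mathbb{CP}^m$. It equals the number of nbc sets of size $k$ that avoid the
first point \citep{orlik92}. For free arrangements, \citet{terao81} proved that
$\sum_kb_kt^k$ is a product of linear factors. We obtain an approximate
factorization, as $\prod_i(1+\lambda_it)$, for every arrangement. Let $\sigma_k$
denote the $k$th elementary symmetric polynomial.

\begin{corollary}\label{cor:betti}
For every configuration and every $1\leq k\leq m$,
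$$82^{-k}\,\sigma_k(\lambda_1,\ldots,\lambda_m)\leq b_k\leq
e^k\,\sigma_k(\lambda_1,\ldots,\lambda_m).$$
\end{corollary}
\begin{proof}
Let $E'$ be a generic projection of $E$ to $\mathbb{C}^{k+1}$, so that a set $A$
has rank $\min(\rk(A),k+1)$ in $E'$. The nbc sets of size $k$ are the same in
$E$ and $E'$, and hence $b_k=\mu(E')$. A partition of $E'$ with a spanning block
has value at most $N-1-kt$. Any other partition has the same value as in $E$,
and no partition has a smaller value than in $E$. Thus
$$h_{E'}(t)=\max\bigl(h_E(t),\,N-1-kt\bigr).$$

Let $j\in\{0,\ldots,k-1\}$ be the least index with
$\lambda_{j+1}\leq\frac1{k-j}\sum_{i>j}\lambda_i$, and call the right side $u$.
If $j\geq1$, minimality gives $\lambda_j>u$. The convex function
$h_E(t)-(N-1-kt)$ vanishes at $0$ and at $u$. So it is nonpositive on $[0,u]$
and nonnegative afterwards. The exponents of $E'$ are therefore
$\lambda_1,\ldots,\lambda_j$ and $k-j$ copies of $u$.

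The vector $(\lambda_{j+1},\ldots,\lambda_m)$ is majorized by
$(u,\ldots,u,0,\ldots,0)$, with $k-j$ copies of $u$. Since $\sigma_{k-j}$ is
Schur-concave, $\sigma_k(\lambda)\geq\lambda_1\cdots\lambda_ju^{k-j}=\Pi(E')$.
In the other direction,
$$\sigma_k(\lambda)\leq u^k\prod_i\Bigl(1+\frac{\lambda_i}u\Bigr)
\leq2^je^{k-j}\,\Pi(E')\leq e^k\,\Pi(E').$$
Theorem~\ref{theo:main} gives $30^{-k}\Pi(E')\leq\mu(E')\leq e^k\Pi(E')$, and
the result follows.
\end{proof}

\section{Complexity of Markov Classifiers on a Sample}\label{sec:markov}

For Markov classifiers the formula takes a simpler form, which uses only the
following property of $\FG$.

\begin{definition}
A linear space $\cL\subseteq\mathcal{F}$ is an indicator space if it contains
the constants, separates the points of $\bchi$, and is spanned by functions with
values in $\{0,1\}$.
\end{definition}

Every $\FG$ is an indicator space, being spanned by the indicators of the values
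of its cliques. So are the polynomials of degree at most $k$ on the Boolean
cube, for any $k\ge1$. In an indicator space distinct inputs have
non-proportional evaluation vectors, and we identify $S$ with its configuration.

A set $A\subseteq S$ is shattered if all its $2^{|A|}$ labelings are decision
functions of $\cL$. This holds exactly when $A$ is linearly independent, since
the signs of a linear dependence give a labeling that cannot be realized. Thus
$\rk(A)$ is the VC dimension of $\cL$ on $A$. For $\FG$, a dependence is a
nonzero real table whose clique marginals all vanish. The XORs of non-adjacent
predictors excluded by \citet[Corollary~1]{varando18} are the signs of such
tables with four nonzero entries.

Let $\sh_S(\cL)$ be the number of shattered subsets of $S$, including the empty
set. The form of the Sauer--Shelah lemma due to \citet{pajor85} gives
$|\sign_S(\cL)|\leq\sh_S(\cL)$. For general linear spaces it cannot be reversed
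within $2^{O(d)}$: Example~\ref{ex:exponents}(b) has $(2q)^k$ decision functions
and at least $\binom q2^k$ shattered sets. For indicator spaces it can. Let
$r_j$ be the average rank of the $j$-element subsets of $S$, and put
$$\Gamma(S)=\sum_{j=1}^{|S|}\frac{r_j}{j}.$$

\begin{theorem}\label{theo:markov}
Let $\cL$ be an indicator space, for instance $\FG$ for any graph $\mathcal{G}$.
For every nonempty $S\subseteq\bchi$, with $d=\rk(S)$,
$$164^{-d}\,e^{\Gamma(S)}\leq|\sign_S(\cL)|\leq\sh_S(\cL)\leq e^{\Gamma(S)}.$$
\end{theorem}
\begin{proof}
The case $|S|=1$ is immediate, so let $m=d-1\geq1$. The middle inequality holds
because nbc sets are independent. For the other two we use random weights, as in
\citet{barvinok07}. Let $\omega_x$, $x\in S$, be independent exponential
variables of mean $1$, and write $\omega(I)=\sum_{x\in I}\omega_x$. By the
greedy algorithm, the largest weight of an independent set is
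$\int_0^\infty\rk\{x:\omega_x>s\}\,ds$. The interval of values $s$ exceeded by
exactly $j$ weights has mean length $1/j$, and its length is independent of the
order of the weights. Hence
\begin{equation}\label{eq:gamma}
\Gamma(S)=\Ex\max_{I\text{ independent}}\omega(I).
\end{equation}

Every nonempty family $\mathcal{I}$ of subsets of $S$ satisfies
$\Ex\max_{I\in\mathcal{I}}\omega(I)\geq\ln|\mathcal{I}|$. This is clear if
$|\mathcal{I}|=1$. Otherwise choose a point $x$ that is avoided by $e^a\geq1$
members and contained in $e^b\geq1$ members. Induction on $|\mathcal{I}|$ and
Jensen's inequality, applied conditionally on $\omega_x$, bound the expectation
below by $\Ex\max(a,b+\omega_x)$. This equals $a+e^{b-a}$ if $a\geq b$ and $b+1$
if $a<b$. In both cases it is at least $\ln(e^a+e^b)$. Thus
$\sh_S(\cL)\leq e^{\Gamma(S)}$.

For the first inequality we use the partitions $\cP_t$ of $S$. Call a block
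nontrivial if it has at least two points, and let $c(t)$ be the number of
nontrivial blocks of $\cP_t$. We claim that
\begin{equation}\label{eq:blocks}
\int_1^\infty c(t)\,\frac{dt}t\leq m\ln2 .
\end{equation}
The restriction of $\cL$ to a nonempty set $A$ has a basis formed by the
constant and $\delta(A)$ functions with values in $\{0,1\}$. These functions
separate the points of $A$, so $|A|\leq2^{\delta(A)}$.

Let $A_1,\ldots,A_\ell$ be the inclusion-minimal sets among the nontrivial
blocks of all the $\cP_t$. By Lemma~\ref{lem:chain}\textit{(iii)} the partitions
form a finite chain, and the $A_i$ are disjoint. By
Lemma~\ref{lem:chain}\textit{(ii)}, the value of $\delta$ on a union of blocks
of one partition is at least the sum of its values on those blocks. Applying
this from the finest partition to the coarsest, and then to $S$, gives
$\sum_i\delta(A_i)\leq m$. Each nontrivial block of $\cP_t$ contains some $A_i$
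that is a block of $\cP_{t'}$ with $t'\geq t$. Splitting $A_i$ into singletons
does not improve $\cP_{t'}$, so
$$t\leq t'\delta(A_i)\leq\nu(A_i)<2^{\delta(A_i)}.$$
Hence $c(t)\leq|\{i:2^{\delta(A_i)}>t\}|$, and integration gives
Equation~\eqref{eq:blocks}.

An independent set $I$ has at most $\delta(A)+1$ points in a block $A$, and
$Y_t$ meets only nontrivial blocks. So $|I\cap Y_t|\leq k(t)+c(t)$. By
Lemma~\ref{lem:weights} and Equation~\eqref{eq:blocks},
\begin{align*}
\omega(I)&\leq\sum_{x\in I}\ln\tau_x+\sum_{x\in S}(\omega_x-\ln\tau_x)_+\\
&\leq\ln\Pi(S)+m\ln2+\sum_{x\in S}(\omega_x-\ln\tau_x)_+ .
\end{align*}
The last sum has expectation $\sum_x1/\tau_x=d$. Equation~\eqref{eq:gamma} and
Theorem~\ref{theo:main} now give
$$e^{\Gamma(S)}\leq2^me^d\,\Pi(S)\leq(60e)^d\,|\sign_S(\cL)|,$$
and $60e<164$.
\end{proof}

The expected logarithm of the number of decision functions on a random sample is
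the VC entropy \citep{vapnik}. Theorem~\ref{theo:markov} determines it for
sampling from any population, with an error of at most $5.1$ times the expected
VC dimension of the sample.

\begin{corollary}\label{cor:entropy}
In the setting of Theorem~\ref{theo:markov}, let $S_s$ be a uniformly random
$s$-element subset of $S$, with $1\leq s\leq|S|$. Then
$$\sum_{j=1}^s\frac{r_j}j-r_s\ln164\;\leq\;\Ex\ln|\sign_{S_s}(\cL)|\;\leq\;
\sum_{j=1}^s\frac{r_j}j .$$
\end{corollary}
\begin{proof}
Apply Theorem~\ref{theo:markov} to $S_s$, take logarithms and average. A uniform
$j$-element subset of $S_s$ is a uniform $j$-element subset of $S$.
\end{proof}

\begin{example}
Take $S=\bchi$ and $\cL=\FG$, so that $d=\dim\FG$. Relabeling the values of the
predictors preserves $\FG$ and acts transitively on $\bchi$. The images of a
basis cover all points equally often, which gives $|A|\leq(N/d)\rk(A)$. A new
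random point therefore raises the rank of $A$ with probability at least
$1-\rk(A)/d$. So $d\,(1-(1-1/d)^j)\leq r_j\leq\min(j,d)$, and for $d\leq s\leq N$,
$$d\ln\frac{s}{164\,d}\leq\Ex\ln|\sign_{S_s}(\FG)|\leq d\ln\frac{es}{d}.$$
In this symmetric case Equation~\eqref{eq:cover}, with $s$ in place of $N$, has
the right logarithm up to $O(d)$ at every such sample size.
Example~\ref{ex:exponents}(c) shows that this fails for other populations.
\end{example}

\section{Conclusions and Future Work}\label{sec:conclusions}

We have shown that the number of decision functions allowed by any linear
constraints on any finite set is, within a factor exponential in the rank, the
product of the density exponents. For Markov classifiers it is also, within such
a factor, the number of subsets of the sample that support no nonzero table with
vanishing clique marginals.

Three questions remain. The best constant in the lower bound of
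Theorem~\ref{theo:main} lies between $1/30$ and $2/e$, and we do not know
whether the braid arrangements are extremal. The proof uses complex coordinates
in Lemma~\ref{lem:frame}, so it does not cover arrangements of
pseudohyperplanes. Finally, Theorem~\ref{theo:main} gives only an upper bound
for classifiers whose discrimination functions do not fill a linear space, as
can happen for Bayesian network classifiers with $V$-structures.

\end{document}
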